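# The Lovász Theta Function Is the Exact Price of Negative Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shugart and Altschuler showed that gradient-descent-ascent converges if its two players alternately use stepsizes of opposite signs. Three players cannot all have opposite signs. We ask what this frustration costs in a zero-sum game played on the edges of a graph $G$. The answer is exactly $\vartheta(\bar G)-1$, where $\vartheta$ is the Lovász theta function.

The constant appears in two ways. With exact gradients, reaching equilibrium from distance $R$ can require steps whose squared lengths sum to $(\vartheta(\bar G)-1)R^2$. With gradient noise of variance $\sigma^2$ per direction, the mean-square gradient along some direction can be forced to stay at least $(\vartheta(\bar G)-1)\sigma^2$ forever. Both lower bounds allow stepsizes of arbitrary signs and magnitudes. One schedule, which draws Gaussian stepsizes from an optimal vector coloring of $G$, comes arbitrarily close to both. For two players, we deduce that no predetermined schedule makes stochastic gradient-descent-ascent converge in mean square on any nonzero bilinear problem, and we determine the optimal error.

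## 1 Introduction

This paper studies zero-sum games on networks. Each vertex $j$ of a graph $G$ is a player, who chooses $x_j\in\mathbb R^{d_j}$ to minimize

$$\ell_j(x_1,\dots,x_n)=\sum_{k\sim j}f_{jk}(x_j,x_k),\qquad f_{jk}(x_j,x_k)=-f_{kj}(x_k,x_j).$$

Each $f_{jk}$ is convex in its first argument and concave in its second. A single edge is an ordinary min-max problem.

Write $z=(x_1,\dots,x_n)$ and $F=(\nabla_{x_1}\ell_1,\dots,\nabla_{x_n}\ell_n)$. The simplest algorithm for finding an equilibrium is *gradient play*:

$$z_{t+1}=z_t-D_t\big(F(z_t)+\xi_t\big),\qquad D_t=\operatorname{diag}(\alpha_{1,t}I,\dots,\alpha_{n,t}I).\tag{1.1}$$

Here $\alpha_{j,t}\in\mathbb R$ is the stepsize of player $j$, and $\xi_t$ is gradient noise, possibly zero. For two players this is gradient-descent-ascent (GDA).

GDA was long thought to fail even on bilinear problems. Shugart and Altschuler [15] showed that it converges with *slingshot stepsizes*: one player steps forward while the other steps backward, and then they exchange roles. The two steps cancel to first order. What remains points toward equilibrium *because the two stepsizes have opposite signs*. With equal signs it points away.

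In a triangle, some pair of opponents must share a sign. So do negative stepsizes still work on a graph that is not bipartite, and what feature of the graph determines how well?

### 1.1 Contribution: frustration has an exact price

Throughout, $G$ has at least one edge, $\bar G$ is its complement, and

$$c:=\vartheta(\bar G)-1.$$

We show that negative stepsizes work on every graph, and that $c$ is the sharp constant for two measures of their cost.

**Total motion.** The slingshot progresses by moving back and forth. We measure this by the *total motion* $\sum_t\|z_{t+1}-z_t\|^2$. Starting at distance $R$ from equilibrium, every bilinear game on $G$ can be solved with expected total motion at most $(c+\varepsilon)R^2$ (Theorem 3.3). There is a game on which every convergent trajectory of gradient play has total motion at least $cR^2$ (Theorem 3.4).

**Noise floor.** Suppose the noise has variance at most $\sigma^2$ in every direction. The same schedule brings the mean-square gradient down to $(c+\varepsilon)\sigma^2$ in every direction (Theorem 3.3). There is a game on which no predetermined schedule gets below $c\sigma^2$ at any iteration. In high dimension this extends, up to a factor tending to one, to stepsizes chosen with knowledge of all past and future noise (Theorem 3.6).

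| Graph $G$ | Price $c$ |
|---|---|
| Two players, or any bipartite graph | $1$ |
| Pentagon | $\sqrt5-1$ |
| Perfect graph with chromatic number $\chi$ | $\chi-1$ |
| Complete graph on $n$ players | $n-1$ |

**Consequences for two players.** The discussion in [15] asks whether stepsizes can also make GDA converge with stochastic gradients. For fresh additive noise the answer is no, on every nonzero bilinear problem (Corollary 3.7). On twice continuously differentiable, smooth convex-concave problems, the best guarantee for $\mathbb E\|\nabla f\|^2$ is exactly the total noise variance (Theorem 4.1).

### 1.2 Plausibility argument

Consider a bilinear game $F(z)=Kz$. The matrix $K$ is skew-symmetric, and its block $K_{jk}$ vanishes unless $jk$ is an edge. Let player $j$ use the stepsize $hg_j$ and then $-hg_j$. With $D=\operatorname{diag}(g_jI)$, the two steps multiply $z$ by

$$(I+hDK)(I-hDK)=I-h^2(DKD)K.$$

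The $(j,k)$ block of $DKD$ is $g_jg_kK_{jk}$. If $g_jg_k=-1$ on every edge, this update is $I-h^2K^\top K$, which is gradient descent on $\frac12\|F\|^2$. That is the mechanism of [15], and it requires a bipartite graph.

On other graphs we can ask for $g_jg_k=-1$ only *on average*. The matrix $C=\mathbb E[gg^\top]$ must then be positive semidefinite with entries $-1$ on the edges. Its diagonal is the cost, since it measures how far the players move and how much noise they absorb. The smallest possible common diagonal entry is $c$.

This argument says nothing about long steps or higher-order cancellations. To rule those out, we turn the *dual* of this semidefinite program into a game. On that game, gradient play obeys an exact identity for every choice of stepsizes.

### 1.3 Related work

**Stepsizes for min-max problems.** Paired positive and negative steps, and their interpretation as descent on $\|F\|^2$, are due to [15]. So is the use of a net positive step for nonlinear problems. That paper and its sequel [16] treat two players with exact gradients.

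**Zero-sum games on networks.** See [2] for the equilibrium theory and [1] for the Hamiltonian structure of the continuous-time dynamics. Volume arguments show that standard discretizations diverge [4]. They cannot exclude signed stepsizes, which can shrink volume. Xue and Bailey [18] transfer guarantees from scalar games to network games when all players use a common update rule. Our results show that player-specific stepsizes behave differently, since the graph itself enters the answer.

**Stochastic gradients.** Hsieh, Iutzeler, Malick and Mertikopoulos [8] showed that noise prevents single-stepsize extragradient from converging on a bilinear problem, and that using two stepsizes repairs this. Ha [5] proves lower bounds for stochastic GDA on nonconvex-PŁ games with nonincreasing stepsizes, and notes that signed schedules are not covered. We know of no earlier noise lower bound for all signed schedules.

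**The theta function.** We use two characterizations due to Lovász [13]. One is the strict vector coloring problem of Karger, Motwani and Sudan [9]. The other is the optimal weighted form of Hoffman's eigenvalue bound [6]. Our noise lower bound also borrows an idea from quantum optics, as explained in §5.

## 2 Preliminaries

### 2.1 Games and noise

The equilibria are the zeros of $F$, and we assume that one exists. Let $\operatorname{dist}(z)$ be the distance from $z$ to the equilibrium set. A game is *$L$-smooth* if $F$ is $L$-Lipschitz.

If the $f_{jk}$ are $C^2$, the Jacobian of $F$ splits as

$$\nabla F(z)=S(z)+K(z).\tag{2.1}$$

Here $S(z)\succeq0$ is block diagonal, and $K(z)$ is skew-symmetric and supported on the edges of $G$. The game is *bilinear* if $F(z)=K(z-z^*)$ for a constant such $K$.

The noise $\xi_t$ always has mean zero conditionally on the past and on $D_t$. Bounds on its moments are conditional in the same sense. A stepsize schedule is *predetermined* if it is independent of the initialization and the noise. It may be random and may depend on the game.

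### 2.2 The Lovász theta function

The number $\vartheta(\bar G)$ lies between the clique number and the chromatic number of $G$ [10]. We need the following facts, which are Theorems 3 and 6 of [13] applied to $\bar G$.

**Lemma 2.1** (Primal and dual certificates). *There are real symmetric $n\times n$ matrices $C$ and $H$ such that:*

1. *$C\succeq0$, $C_{jj}=c$ for all $j$, and $C_{jk}=-1$ for all edges $jk$.*
2. *$H_{jk}=0$ unless $jk$ is an edge, $\lambda_{\min}(H)=-1$, and $\lambda_{\max}(H)=c$.*

The $2\times2$ minor of $C$ on any edge shows that $c\ge1$. The matrix $C$ will define the algorithm, and $H$ will define the hard game.

## 3 Games with linear gradients

### 3.1 The stepsize schedule

**Definition 3.1** (Vector-coloring schedule). Fix $h>0$ and $\eta\ge0$. For each $t$, draw a fresh vector $g\sim\mathcal N(0,C)$ and set

$$\alpha_{j,2t}=hg_j,\qquad \alpha_{j,2t+1}=\eta-hg_j.$$

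In this section $\eta=0$. For two players $g_1=-g_2$, so this is the bilinear slingshot schedule of [15] with a random magnitude.

**Lemma 3.2** (Moments of the stepsizes). *Let $D=\operatorname{diag}(g_jI)$. Let $S$ be block diagonal, and let $K$ be skew-symmetric and supported on the edges. Put $Y=DKD$. Then*

$$\mathbb E[DSD]=cS,\qquad \mathbb E\,Y=-K,\qquad \mathbb E[YY^\top]=\mathbb E[Y^\top Y]\preceq3c^2\|K\|^2I.$$

*Proof.* The first two identities hold block by block, by Lemma 2.1. Also $YY^\top=Y^\top Y$, because $Y$ is skew-symmetric.

Write $D=\sum_a\gamma_aE_a$, where the $\gamma_a$ are independent standard normals and the $E_a$ are fixed diagonal matrices. Then $\sum_aE_a^2=cI$. Put $Y_{ab}=E_aKE_b$. Wick's formula gives, for every vector $v$,

$$\mathbb E\|Yv\|^2=\Big\|\sum_aY_{aa}v\Big\|^2+\sum_{a,b}\|Y_{ab}v\|^2+\sum_{a,b}\langle Y_{ab}v,Y_{ba}v\rangle.$$

The first term is $\|Kv\|^2$. The second is $c\sum_b\|KE_bv\|^2\le c^2\|K\|^2\|v\|^2$. The third is at most the second, by Cauchy–Schwarz. Finally, use $c\ge1$. ∎

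**Theorem 3.3** (Gradient play converges on every graph). *Consider any $L$-smooth bilinear game on $G$, and let $R=\operatorname{dist}(z_0)$. Fix $\delta\in(0,1)$, and use Definition 3.1 with*

$$\eta=0,\qquad h=\frac{\sqrt{2\delta/3}}{cL}.$$

*Put $c_\delta=(c+\delta)/(1-\delta)$.*

1. *Without noise, the errors $\varepsilon_t:=\mathbb E\|F(z_{2t})\|^2$ satisfy*
$$\sum_{t\ge0}\varepsilon_t\le\frac{3c^2L^2R^2}{4\delta(1-\delta)},\qquad \varepsilon_t\le L^2R^2\Big(1-\frac{4\delta(1-\delta)s^2}{3c^2L^2}\Big)^t,$$
*where $s$ is the smallest nonzero singular value of $K$. The total motion satisfies*
$$\mathbb E\sum_{t\ge0}\|z_{t+1}-z_t\|^2\le c_\delta R^2.$$
2. *If the noise has covariance at most $\sigma^2I$, then for every $t$,*
$$\big\|\mathbb E[F(z_{2t})F(z_{2t})^\top]\big\|\le c_\delta\,\sigma^2+\varepsilon_t.$$

None of these bounds depends on the dimension, or on the number of players except through $c$.

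*Proof.* Rescale so that $L=1$. Then $3c^2h^2=2\delta$. Let $z,z',z''$ be the iterates at times $2t,2t+1,2t+2$, and let $\xi,\xi'$ be the two noise vectors. Abbreviate $F=F(z)$. Then

$$z'=z-hD(F+\xi),\qquad z''=z-h^2YF+hD\xi'-(hD+h^2Y)\xi.\tag{3.1}$$

*Part 1.* Let $e=z-z^*$, where $z^*$ is the equilibrium nearest to $z$. Skew-symmetry gives $\langle e,KF\rangle=-\|F\|^2$. So by Lemma 3.2, conditionally on $z$,

$$\mathbb E\operatorname{dist}(z'')^2\le\mathbb E\|e-h^2YF\|^2\le\operatorname{dist}(z)^2-2h^2(1-\delta)\|F\|^2.\tag{3.2}$$

Telescoping bounds $\sum_t\varepsilon_t$. The geometric bound follows from $s\operatorname{dist}(z)\le\|F\|\le\operatorname{dist}(z)$.

The two displacements are $-hDF$ and $hDF-h^2YF$. Odd moments of $g$ vanish, so

$$\mathbb E\|z'-z\|^2+\mathbb E\|z''-z'\|^2\le2h^2(c+\delta)\|F\|^2.$$

This is $c_\delta$ times the decrease guaranteed by (3.2). Summing over $t$ bounds the total motion.

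*Part 2.* Write $F(z_{2t})=F^0_t+w_t$, where $F^0_t$ comes from the noiseless run with the same stepsizes. Then $w_0=0$, and by (3.1),

$$w_{t+1}=(I-h^2KY)w_t+K\big[hD\xi'-(hD+h^2Y)\xi\big].$$

The noise has conditional mean zero, so $\mathbb E[F^0_tw_t^\top]=0$ by induction. It therefore suffices to show that $\mathbb E[w_tw_t^\top]\preceq c_\delta\sigma^2I$ for all $t$.

Lemma 3.2 gives

$$\mathbb E\big[(I-h^2KY)(I-h^2KY)^\top\big]\preceq I-2h^2(1-\delta)KK^\top,$$

$$\mathbb E\big[h^2D^2+(hD+h^2Y)(hD+h^2Y)^\top\big]\preceq2h^2(c+\delta)I.$$

If the claim holds at time $t$, then

$$\mathbb E[w_{t+1}w_{t+1}^\top]\preceq c_\delta\sigma^2\big(I-2h^2(1-\delta)KK^\top\big)+2h^2(c+\delta)\sigma^2KK^\top=c_\delta\sigma^2I.$$

This completes the induction. ∎

### 3.2 Optimality of the total motion

Both lower bounds use the same game. Each player chooses $x_j\in\mathbb C^m$, viewed as $\mathbb R^{2m}$ with its real inner product. With $H$ from Lemma 2.1, set

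$$f_{jk}(x_j,x_k)=H_{jk}\langle x_j,\mathrm ix_k\rangle.\tag{3.3}$$

Multiplication by $\mathrm i$ is skew-symmetric, so this is a real bilinear zero-sum game on $G$. Arrange $z$ as an $n\times m$ complex matrix with one row per player. Then

$$F(z)=\mathrm iHz,$$

and $D_t$ acts as a real diagonal $n\times n$ matrix. Any other smoothness constant is obtained by rescaling the game, the stepsizes and the initialization.

**Theorem 3.4** (Optimality of the total motion). *Consider the game (3.3) with $m=1$ and no noise. Let $z_0$ be a top eigenvector of $H$. For all real stepsizes and every $T$,*

$$\sum_{t<T}\|z_{t+1}-z_t\|^2\ \ge\ c\,\big(\operatorname{dist}(z_0)^2-\operatorname{dist}(z_T)^2\big).$$

*Proof.* Let $q(z)=z^\dagger Hz$, where $\dagger$ denotes the conjugate transpose. The displacement at time $t$ is $\Delta=-\mathrm iD_tHz_t$. Since $(Hz_t)^\dagger D_t(Hz_t)$ is real, we have $\operatorname{Re}(z_t^\dagger H\Delta)=0$. Hence

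$$q(z_{t+1})-q(z_t)=\Delta^\dagger H\Delta\ge-\|\Delta\|^2.$$

Sum over $t$, and use $q(z_0)=c\operatorname{dist}(z_0)^2$ and $q(z_T)\le c\operatorname{dist}(z_T)^2$. ∎

This holds for each trajectory, so it covers adaptive stepsizes and line searches. It also bounds the number of iterations. If the iterates stay within distance $BR$ of the equilibrium nearest to $z_0$, then halving the initial distance $R$ takes at least $3c/(16B^2)$ steps.

The dependence on $G$ is specific to gradient play. For extragradient with stepsize $\gamma<1/L$, the classical descent inequality [11] bounds the total motion through all query points by $\frac{1+\gamma^2L^2}{1-\gamma^2L^2}R^2$ on every graph.

### 3.3 Optimality of the noise floor

The noisy case uses a matrix version of the same identity.

**Lemma 3.5** (An inequality preserved by every step). *Let $H\succeq-I$ and $D$ be Hermitian, and put $U=I-\mathrm iHD$. If $N\succeq H$, then*

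$$UNU^\dagger+HD^2H\succeq H.$$

*Proof.* In $UHU^\dagger=(I-\mathrm iHD)H(I+\mathrm iDH)$, the terms linear in $D$ cancel. Therefore

$$UNU^\dagger+HD^2H\ \succeq\ UHU^\dagger+HD^2H\ =\ H+HD(H+I)DH\ \succeq\ H.\qquad∎$$

In words, a step can lower the second moment through $U$, but the noise injected by that same step keeps it above $H$.

**Theorem 3.6** (Optimality of the noise floor). *Consider the game (3.3) with independent $\mathcal N(0,\sigma^2I)$ noise. Initialize independently at $z_0\sim\mathcal N(0,a^2\sigma^2I)$, where $a^{-2}$ is at most the smallest positive eigenvalue of $H$.*

1. *Let $m=1$. For every predetermined schedule and every $T$,*
$$\big\|\mathbb E[F(z_T)F(z_T)^\top]\big\|\ge c\,\sigma^2.$$
2. *Let $m\ge2n(T+1)$. Even if the stepsizes depend arbitrarily on $z_0$ and the entire noise sequence,*
$$\big\|\mathbb E[F(z_T)F(z_T)^\top]\big\|\ge\Big(1-\sqrt{2n(T+1)/m}\Big)^2c\,\sigma^2.$$

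*Here $F(z_T)$ is viewed as a real vector, and the left side is read as $+\infty$ if the second moment is infinite.*

*Proof.* Put $y_t=Hz_t$, so that $F(z_t)=\mathrm iy_t$. With $U_t=I-\mathrm iHD_t$,

$$y_{t+1}=U_ty_t-HD_t\xi_t.$$

Stack $z_0/a,\xi_0,\dots,\xi_{T-1}$ into a complex $n(T+1)\times m$ matrix $\Xi$. The real and imaginary parts of its entries are independent $\mathcal N(0,\sigma^2)$. Unrolling the recursion gives $y_T=W_T\Xi$, where

$$W_0=aH,\qquad W_{t+1}=\big[\,U_tW_t\ \ \ {-HD_t}\,\big].$$

The choice of $a$ ensures $W_0W_0^\dagger=a^2H^2\succeq H$. So Lemma 3.5 and induction give

$$W_TW_T^\dagger\succeq H\qquad\text{for every sequence of stepsizes.}\tag{3.4}$$

Let $u$ be a unit top eigenvector of $H$. By (3.4), $\|u^\dagger W_T\|^2\ge c$. Moreover, $\|u^\dagger y_T\|$ is the length of the projection of $F(z_T)$ onto a fixed real subspace of dimension $2m$. Hence

$$\big\|\mathbb E[F(z_T)F(z_T)^\top]\big\|\ge\frac1{2m}\,\mathbb E\|u^\dagger W_T\Xi\|^2.\tag{3.5}$$

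*Part 1.* For a predetermined schedule, $W_T$ is independent of $\Xi$. The right side of (3.5) is then $\sigma^2\,\mathbb E\|u^\dagger W_T\|^2\ge c\sigma^2$.

*Part 2.* Stack $\operatorname{Re}\Xi$ above $\operatorname{Im}\Xi$, and let $s_{\min}$ be the smallest singular value of this real $2n(T+1)\times m$ matrix. Separating real and imaginary parts shows that $\|w^\dagger\Xi\|^2\ge2s_{\min}^2\|w\|^2$ for all complex $w$ simultaneously. So the right side of (3.5) is at least $c\,\mathbb E[s_{\min}^2]/m$.

Gordon's theorem [17, Theorem 5.32] says that a $p\times m$ standard Gaussian matrix with $p\le m$ has expected smallest singular value at least $\sqrt m-\sqrt p$. Jensen's inequality finishes the proof. ∎

For two players, every nonzero bilinear problem is a hard instance.

**Corollary 3.7** (Stochastic GDA cannot converge). *Let $f(x,y)=x^\top By$, where $B$ has rank $r\ge1$ and smallest nonzero singular value $s$. Use independent $\mathcal N(0,\sigma^2I)$ noise, and initialize independently at $z_0\sim\mathcal N(0,a^2\sigma^2I)$ with $a\ge1/s$. For every predetermined schedule and every $T$,*

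$$\mathbb E\|\nabla f(z_T)\|^2\ge2r\sigma^2.$$

*The constant is optimal for every $B$.*

*Proof.* In singular value coordinates, GDA decouples into planar systems. Fix a singular value $b>0$. Let $N_t$ be the $2\times2$ second-moment matrix of the corresponding components of $F(z_t)$, conditionally on the stepsizes. On this plane,

$$K=b\begin{pmatrix}0&1\\-1&0\end{pmatrix}=\mathrm ibH',\qquad H':=\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix}.$$

Thus $N_t/\sigma^2$ follows the recursion of Lemma 3.5, with $H'$ and $bD_t$ in place of $H$ and $D$. Since $N_0/\sigma^2\succeq I\succeq H'\succeq-I$, we get $N_T\succeq\sigma^2H'$.

The matrix $N_T$ is real and symmetric, so

$$0\le\det(N_T-\sigma^2H')=\det N_T-\sigma^4.\tag{3.6}$$

Hence $\operatorname{tr}N_T\ge2\sigma^2$. Sum over the $r$ planes.

For optimality, $F$ takes values in a subspace of dimension $2r$. Apply Theorem 3.3 with $c=1$, conditionally on $z_0$, and let $t\to\infty$ and then $\delta\to0$. ∎

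## 4 Games with nonlinear gradients

For nonlinear games the paired steps alone can stall, already with two players [15]. We therefore add a small net step $\eta>0$. We take $h^2\ll\eta\ll h$, which is large enough to overcome the nonlinearity and small enough to leave the constant $c$ unchanged.

**Theorem 4.1** (The same price suffices for convex-concave games). *Consider an $L$-smooth game on $G$ in which every $f_{jk}$ is $C^2$. Let $z^*$ be an equilibrium and $R=\|z_0-z^*\|$. Suppose the noise has uniformly bounded fourth moments, and that the noise of player $j$ has second moment at most $v_j$. Put $v=\sum_jv_j$.*

*For every $\varepsilon>0$ there are $h,\eta,T$ such that Definition 3.1 gives*

$$\frac1T\sum_{t<T}\mathbb E\|F(z_{2t})\|^2\le c\,v+\varepsilon.$$

*Without noise, they can be chosen so that also $\mathbb E\sum_{t<2T}\|z_{t+1}-z_t\|^2\le cR^2+\varepsilon$.*

The first bound applies to a uniformly random even iterate, so no averaging of iterates is involved. For two players it reads $v+\varepsilon$, which is optimal by Corollary 3.7 with $B$ invertible. The second bound is optimal for every graph, by Theorem 3.4. The parameters may depend on the game, and we claim no rate.

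Rescale so that $L=1$. Write $e=z-z^*$, and use the decomposition (2.1). Define

$$p(z)=\langle F(z),e\rangle,\qquad \Gamma(z)=\|F(z)\|^2+\big\langle e,(K(z)-cS(z))F(z)\big\rangle.$$

The function $p$ measures the progress of the net step. The function $\Gamma$ measures how far the paired steps fall short of their bilinear behavior. The next lemma says that they fall short only where the net step makes progress.

**Lemma 4.2.** *We have $p\ge0$, and $\Gamma(z)=0$ whenever $p(z)=0$.*

*Proof.* We have $p(z)=\int_0^1e^\top S(z^*+se)\,e\,ds$, and the integrand is continuous and nonnegative. So $p\ge0$, and $p(z)=0$ forces $S(z)e=0$.

In that case $z$ also minimizes $p$, so $0=\nabla p(z)=F(z)-K(z)e$. Thus $\langle e,KF\rangle=-\|F\|^2$ and $\langle e,SF\rangle=0$. ∎

*Proof of Theorem 4.1.* Set $\eta=\lambda h^2$ with $h\le1/(1+\lambda)$. Set $T=\lceil\tau/h^2\rceil$ with $\tau=1+R^2/\varepsilon$. Constants in $O(\cdot)$ are independent of $\lambda$, $h$ and $z$. We use the notation of (3.1), and write $\mathbb E_z$ for expectation conditional on the past at the start of a pair.

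**Two-step expansion.** Put $w=F+\xi$ and $\bar A=\int_0^1\nabla F(z-shDw)\,ds$. Then $F(z')=F-h\bar ADw$. So the new error is

$$e''=(e-\eta F)+M+P,$$

where

$$M=hD(\xi'-\xi)-\eta\xi',\qquad P=-h(hD-\eta I)\bar ADw.$$

The term $M$ has conditional mean zero. Since $\eta\le h$ and $\|\bar A\|\le1$, the conditional $L^4$ norms of $M$ and $P$ are $O(h)$ and $O(h^2(1+\|e\|))$. Also,

$$\|e-\eta F\|^2=\|e\|^2-2\lambda h^2p+\lambda^2h^4\|F\|^2\le(1+h^2)\|e\|^2.\tag{4.1}$$

**A moment bound independent of $\lambda$.** Apply the inequality

$$\|a+b\|^4\le\|a\|^4+4\|a\|^2\langle a,b\rangle+8\|a\|^2\|b\|^2+3\|b\|^4$$

with $a=e-\eta F$ and $b=M+P$. It gives

$$\mathbb E_z(1+\|e''\|^4)\le(1+O(h^2))(1+\|e\|^4).$$

Since $Th^2\le\tau+1$, there is a constant $B$, independent of $\lambda$ and $h$, such that

$$\mathbb E(1+\|z_{2t}-z^*\|^4)\le B\qquad\text{for all }t\le T.\tag{4.2}$$

**Two-step progress.** Define

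$$Q=\frac{\mathbb E_z\|e''\|^2-\|e\|^2}{h^2}+2\|F\|^2.$$

We claim that for every $\beta>0$ there is a $\lambda$ such that, for all sufficiently small $h$ and all $z$,

$$Q\le2cv+\beta(1+\|e\|^4).\tag{4.3}$$

The estimates above give $Q\le O(1+\|e\|^2)$. So (4.3) holds outside some closed ball around $z^*$ whose radius does not depend on $\lambda$ or $h$.

On that ball, Lemma 4.2 and compactness give a $\lambda$ with $\Gamma\le\lambda p+\beta/4$. Fix this $\lambda$ and let $h\to0$.

The matrix $\bar A-\nabla F(z)$ is bounded. It tends to zero in probability, uniformly on the ball, because $\nabla F$ is uniformly continuous on bounded sets. Moreover, $\|D\|^2\|w\|$ is bounded in $L^2$. Hence Lemma 3.2 gives

$$h^{-2}\,\mathbb E_zP=-\mathbb E[D\,\nabla F(z)D]\,F+o(1)=(K-cS)F+o(1).$$

Next, $\xi$ and $\xi'$ are uncorrelated given $g$, and $\mathbb E g_j^2=c$. Therefore

$$h^{-2}\,\mathbb E_z\|M+P\|^2\le2cv+o(1).$$

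Combining these with (4.1) yields, uniformly on the ball,

$$Q\le2cv+2\Gamma-2\lambda p+o(1)\le2cv+\beta/2+o(1).$$

This proves (4.3).

**Conclusion.** Sum (4.3) over the $T$ pairs and use (4.2):

$$2h^2\sum_{t<T}\mathbb E\|F(z_{2t})\|^2\le R^2+Th^2(2cv+\beta B).\tag{4.4}$$

Divide by $2Th^2\ge2\tau$. This gives the first assertion whenever $\beta\le\varepsilon/B$.

Without noise, the two displacements are $-hDF$ and $(hD-\eta I)(F-h\bar ADF)$. Each has conditional second moment at most $(c+o(1))h^2\|F\|^2$, uniformly in $z$. By (4.4), the expected total motion is at most

$$(c+o(1))\big(R^2+(\tau+1)\beta B\big).$$

Taking $\beta$ small and then $h$ small gives the second assertion. ∎

## 5 Connections to the uncertainty principle

For $f(x,y)=xy$, inequality (3.6) implies

$$\mathbb E[x_T^2]\cdot\mathbb E[y_T^2]\ge\sigma^4.$$

This has the form of Heisenberg's inequality, and the algebra behind the two is the same. The quantum uncertainty relation says that a covariance matrix dominates a fixed multiple of $\mathrm i$ times the symplectic form [14]. A linear quantum channel preserves that relation because it adds noise whenever it fails to be symplectic [3, 7]. Lemma 3.5 is modeled on this argument. It shows that a noisy gradient step always adds the required amount of noise, whatever the stepsizes.

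Two further consequences follow from the same calculations.

**Minibatching.** Suppose predetermined batch sizes $b_t\le b$ reduce the noise covariance to $(\sigma^2/b_t)I$. Extra noise only increases the second moment in Lemma 3.5, so Theorem 3.6(1) holds with the bound $c\sigma^2/b$. Reaching mean-square gradient $\varepsilon$ in every direction therefore requires a batch of size at least $c\sigma^2/\varepsilon$. By Theorem 3.3, any constant batch size larger than this suffices.

**Noise at only some players.** Let the noise covariance be $\operatorname{diag}(\sigma_j^2I)$. Then the worst-case noise floor over bilinear games on $G$ can be made arbitrarily small *if and only if no two noisy players are adjacent*.

For necessity, suppose an edge $jk$ has two noisy endpoints. Put the game $xy$ on that edge and zero elsewhere. The proof of Corollary 3.7 applies with $\sigma=\min(\sigma_j,\sigma_k)$.

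For sufficiency, orient each edge $jk$ so that $k$ is noiseless. Replace $C$ in Definition 3.1 by

$$C'=\sum_{jk}(\gamma\mathbf e_j-\gamma^{-1}\mathbf e_k)(\gamma\mathbf e_j-\gamma^{-1}\mathbf e_k)^\top,$$

where the $\mathbf e_j$ are the standard basis vectors. This matrix equals $-1$ on every edge, and $C'_{jj}\le n\gamma^2$ for noisy $j$. The proof of Theorem 3.3 goes through with $\max_jC'_{jj}$ in place of $c$ in the choice of $h$. It gives the floor

$$\frac{\max_j\sigma_j^2C'_{jj}+\delta\max_j\sigma_j^2}{1-\delta},$$

which tends to zero as $\gamma,\delta\to0$.

## 6 Discussion

The theta function usually serves as a tractable relaxation of the chromatic number. Here the relaxation is the exact answer, because stepsizes need to disagree across edges only on average over time. Several questions remain.

**Number of iterations.** Theorem 3.3 uses $O(c^2(L/s)^2\log(1/\varepsilon))$ iterations. We have not shown that this is optimal. In particular, does the Chebyshev acceleration of [15], which is linear in $L/s$, survive on a triangle?

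**Other error measures.** Our noise floor is sharp for the worst direction on every graph, and for the total squared gradient on bipartite graphs. The sharp constant for the total squared gradient on other graphs is open. The lower bounds concern iterates, and do not apply to averages of iterates.

**Coordinate-wise stepsizes.** Lemma 3.5 allows any symmetric matrix $D$. Taking $H=-\mathrm iK/\|K\|$ shows that predetermined symmetric preconditioners cannot lower the worst-direction floor below $\sigma^2$. Can preconditioners that do not depend on the game improve the factor $c$?
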